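\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand\R{\mathbb{R}}
\newcommand\C{\mathbb{C}}
\newcommand\E{\mathbb{E}}
\newcommand\Prob{\mathbb{P}}
\newcommand\LL{\mathbb{L}}
\newcommand\V{\mathcal{V}}
\newcommand\A{\mathcal{A}}
\newcommand\B{\mathcal{B}}
\newcommand\ZZ{\mathcal{Z}}
\newcommand\hh{\mathfrak{h}}
\DeclareMathOperator\rank{rank}
\DeclareMathOperator\Mat{Mat}
\DeclareMathOperator\Mon{Mon}
\DeclareMathOperator\SO{SO}
\DeclareMathOperator\dist{dist}
\DeclareMathOperator\Var{Var}

\title{Sparse multi-reference alignment and cryo-EM in an arbitrary orthonormal basis:
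random supports and large multiplicities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-reference alignment (MRA) and single-particle cryo-electron microscopy (cryo-EM), the second moment determines a signal up to a tuple of orthogonal matrices. Sparsity is known to remove this ambiguity when the sparsifying basis is generic, but this says nothing about any particular basis.

In this paper, we treat every orthonormal basis of a real $N$-dimensional representation of a compact group. We assume that the support is random, with independent indicators of variance at least $p$, and that each irreducible summand has multiplicity at least $10/p$ times its dimension. Outside an event of probability at most $3Ne^{-pR_*/18}$, where $R_*$ is the smallest multiplicity, a generic signal on the support shares its second moment with only finitely many equally sparse signals, which we describe. The signal is unique up to sign if the second moment distinguishes any two basis vectors, and also their sum from their difference. This condition is already necessary for recovering signals with at most two non-zero coefficients, and it can be tested in polynomial time.

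For cryo-EM with bandlimit $L$ and $R\geq 40(2L+1)$ shells, every basis passing the test gives sample complexity $n=\omega(\sigma^4)$, where $\sigma^2$ is the noise variance. This holds for generic signals on all but an $O(e^{-L})$ fraction of the supports of size $K$, provided that $K$ and $N-K$ are at least $20(2L+1)(L+1)^2$. The bound on $N-K$ is optimal up to a constant. For Gaussian coefficients, and multiplicities larger by a factor of order $p^{-1}\log^3N$, we also prove local stability with Lipschitz constant $5/\sqrt p$ in every orthonormal basis.
\end{abstract}

\section{Introduction}

Let a compact group $G$ act orthogonally on a real vector space $V$ of dimension $N$. In the multi-reference alignment (MRA) model, an unknown signal $f\in V$ is seen through the observations
\begin{equation}\label{eq:mra}
y_i=g_i\cdot f+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
where the $g_i$ are Haar distributed, the $\varepsilon_i$ are $\mathcal N(0,\sigma^2I)$, and all are independent. The model is an abstraction of single-particle cryo-electron microscopy (cryo-EM). There $f$ represents a molecule, $G=\SO(3)$, and each rotated copy passes through a tomographic projection $T$:
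\begin{equation}\label{eq:cryo}
y_i=T(g_i\cdot f)+\varepsilon_i .
\end{equation}

\paragraph{Sample complexity.}
As $\sigma\to\infty$ in fixed dimension, the number of observations needed scales as $\sigma^{2d}$, where $d$ is the first order at which the moments identify the signal~\cite{APS,BBKNPW}. Kam~\cite{Kam} observed that the second moment of~\eqref{eq:cryo} leaves one orthogonal matrix undetermined for each spherical frequency. Bendory and Edidin~\cite{BE} showed that the same pattern holds for every compact group: the signals with a given second moment form an orbit of an \emph{ambiguity group} $H$, which is usually much larger than $G$. The rate $n=\omega(\sigma^4)$, meaning $n/\sigma^4\to\infty$, therefore requires a prior that selects one point of the orbit.

\paragraph{Sparse priors.}
The main theorem of~\cite{BE} is that sparsity is such a prior when the basis is \emph{generic}. In cryo-EM, it allows about a third of the coefficients to be non-zero. Bendory, Dym, Edidin and Suresh~\cite{BDES} raised this fraction to about two thirds and covered generic translates of semi-algebraic sets. Amir, Bendory, Dym and Edidin~\cite{ABDE} proved that recovery under generic priors is bi-Lipschitz, without estimating the constants.

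In practice the basis is fixed in advance, and a theorem about generic bases may exclude it. The test proposed in~\cite{BE} for a given basis does not run in polynomial time. Accordingly, \cite[Section~6]{BE} asks for recovery conditions for specific bases and, if possible, for all bases. The results we know that avoid genericity concern particular signal models. They include sums of point masses~\cite{BKKMS,ES26} and signals with random support in the standard basis under cyclic shifts~\cite{GR,ZZ}. When $V$ has a single irreducible type and the basis consists of matrix units, the problem is orthogonal dictionary learning; see~\cite{SWW} for the case of random supports.

\paragraph{Main contributions: from two coefficients to many.}
We answer the question of~\cite{BE} for all orthonormal bases, in the regime of random supports and large multiplicities. Write $V=\oplus_\ell V_\ell^{\oplus R_\ell}$ with $V_\ell$ irreducible of dimension $N_\ell$. Suppose that the indicators of the support are independent with variance at least $p$, and that $pR_\ell\geq10N_\ell$ for all $\ell$. The following statements hold outside an event of probability at most $3Ne^{-p\min_\ell R_\ell/18}$.

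Theorem~\ref{thm:all} makes no assumption on the orthonormal basis. It shows that, for generic coefficients, an element of $H$ can produce an equally sparse signal only by carrying the whole coordinate subspace of the support to another coordinate subspace. There are finitely many such elements.

Theorem~\ref{thm:unique} is a local-to-global principle. Call a basis $e_1,\dots,e_N$ \emph{separating} if, for all $i\neq j$, the second moment distinguishes $e_i$ from $e_j$, and $e_i+e_j$ from $e_i-e_j$. Without this property, recovery already fails for signals with one or two non-zero coefficients. With it, a generic signal on the random support is determined up to sign. Thus $O(N^2)$ comparisons certify recovery against exponentially many competing supports.

\paragraph{Implications for cryo-EM.}
In the shell model of~\cite{BE}, with bandlimit $L$ and $R$ shells, we have $N=R(L+1)^2$. Section~\ref{sec:cryo} proves the following.

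\begin{theorem}[Informal theorem for cryo-EM]
Let $R\geq40(2L+1)$ and $K_0=20(2L+1)(L+1)^2$. Fix any separating orthonormal basis and any $K$ with $K_0\leq K\leq N-K_0$. For all but an $O(e^{-L})$ fraction of the supports of size $K$, the second moment determines a generic structure on that support, up to sign, among all $K$-sparse structures. Consequently, $n=\omega(\sigma^4)$ images suffice.
\end{theorem}

No basis permits generic recovery with fewer than about $2L^3/3$ zero coefficients, so the upper bound on $K$ has the right form. We apply the theorem to three-dimensional wavelet bases on the shells, and extend it to mixtures of structures. Our results do not contain those of~\cite{BE,BDES}. For generic bases, those papers cover every support, arbitrarily small $K$, and $R\geq2L+1$.

\paragraph{Stability.}
Section~\ref{sec:stable} gives two quantitative statements. If the non-zero coefficients are Gaussian and $p^2R_\ell\geq CN_\ell\log^3(2N)$, then with high probability recovery is locally Lipschitz, up to the finite ambiguity above. The constant is $5/\sqrt p$, whatever the basis and the dimension. For coefficients drawn from a Gaussian scale mixture, with no exact zeros required, we bound the global error of $\ell_1$ minimization in terms of the margin by which the basis is separating.

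\paragraph{Organization of the paper.}
Section~\ref{sec:moment} introduces the ambiguity group and the symmetries of a basis. Section~\ref{sec:main} states and proves the main theorems. Section~\ref{sec:cryo} specializes them to cryo-EM, Section~\ref{sec:stable} treats stability, and Section~\ref{sec:discussion} lists what remains open. The appendix states the standard results that we use. The letters $C,c$ denote positive absolute constants.

\section{The second moment and the symmetries of a basis}\label{sec:moment}

\subsection{The ambiguity group}

Decompose $V=\oplus_{\ell=1}^LV_\ell^{\oplus R_\ell}$, where the $V_\ell$ are pairwise non-isomorphic real irreducible representations of real dimension $N_\ell$. We identify $f\in V$ isometrically with a tuple of matrices $A_\ell(f)\in\R^{N_\ell\times R_\ell}$, on which $G$ acts from the left. Set
\[
M=\sum_\ell N_\ell^2,\qquad R_*=\min_\ell R_\ell,\qquad \rho=\max_\ell\frac{N_\ell}{R_\ell}.
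\]
The $M$-dimensional algebra $\A=\oplus_\ell\Mat(N_\ell)$ acts on $V$ by left multiplication. The rank, Frobenius norm and operator norm of $X=(X_\ell)\in\A$ always refer to this action, so that
\begin{equation}\label{eq:norms}
\rank X=\sum_\ell R_\ell\rank X_\ell,\qquad
\|X\|_F^2=\sum_\ell R_\ell\|X_\ell\|_F^2,\qquad
\|X\|=\max_\ell\|X_\ell\|.
\end{equation}

After the known noise term is subtracted, the second moment of~\eqref{eq:mra} is
\[
m_f^2=\int_G(g\cdot f)(g\cdot f)^T\,dg .
\]
Let $\B$ be the algebra of linear maps of $V$ that commute with $G$. The \emph{ambiguity group} $H$ is the group of orthogonal maps that commute with $\B$. It contains $-I$. The next lemma is the real form of the description in~\cite[Section~2]{BE}.

\begin{lemma}\label{lem:H}
We have $m_f^2=m_{f'}^2$ if and only if $f'=hf$ for some $h\in H$. Moreover, $H\subset\prod_\ell O(N_\ell)\subset\A$, and $H=\prod_\ell O(N_\ell)$ if every $V_\ell$ is absolutely irreducible.
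\end{lemma}

\begin{proof}
The matrix $m^2_f$ is the orthogonal projection of $ff^T$ onto $\B$. Knowing it is therefore the same as knowing $\langle bf,f\rangle$ for all $b\in\B$, and these numbers are $H$-invariant. Conversely, suppose that they agree for $f$ and $f'$. Since $\B$ is closed under transposition, $bf\mapsto bf'$ is a $\B$-linear isometry from $\B f$ onto $\B f'$. The orthogonal complements of these submodules are isomorphic by semisimplicity, and isometrically so by polar decomposition. Hence the isometry extends to an element of $H$.

Finally, $\B$ contains the right multiplications by $\oplus_\ell\Mat(R_\ell)$, whose commutant is $\A$. In the absolutely irreducible case it contains nothing else, by Schur's lemma.
\end{proof}

In the absolutely irreducible case, $m_f^2$ is equivalent to the Gram matrices $A_\ell(f)^TA_\ell(f)$. In every case, the Lie algebra $\hh$ of $H$ consists of skew-symmetric elements of $\A$.

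\subsection{Supports and symmetries}

Fix an orthonormal basis $\V=\{e_1,\dots,e_N\}$ of $V$. All matrix entries below are taken in this basis. For $S\subset[1,N]$, let $\LL_S$ be the span of $\{e_j\}_{j\in S}$. A vector is \emph{$K$-sparse} if it lies in some $\LL_S$ with $|S|=K$. A statement holds for \emph{generic} $f\in\LL_S$ if it holds outside a proper real algebraic subset of $\LL_S$.

\begin{definition}
For $h\in H$, let $\Mon(h)=\{j: he_j\in\pm\V\}$. We call $h$ a \emph{symmetry} of $\V$ if $\Mon(h)=[1,N]$, that is, if $h$ is a signed permutation matrix. For a support $S$, put
\[
H_S=\{h\in H:\ h\LL_S=\LL_{S'}\text{ for some }S'\}.
\]
\end{definition}

The set $H_S$ contains all symmetries, but it need not be a group. Its elements are unavoidable ambiguities: for $h\in H_S$ and any $f\in\LL_S$, the vector $hf$ is $|S|$-sparse and has the same second moment as $f$.

\begin{definition}
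The basis $\V$ is \emph{separating} if
\begin{equation}\label{eq:sep}
m^2_{e_i}\neq m^2_{e_j}\quad\text{and}\quad m^2_{e_i+e_j}\neq m^2_{e_i-e_j}\qquad\text{for all }i\neq j.
\end{equation}
\end{definition}

If the first inequality fails, then $ae_i$ and $ae_j$ have the same second moment for all $a$. If the second fails, then so do $ae_i+be_j$ and $ae_i-be_j$ for all $a,b$, because $m^2$ is quadratic. Thus~\eqref{eq:sep} is necessary for generic recovery, up to sign, at sparsity levels one and two.

\begin{definition}
Let $0<p\leq1/4$. A random set $S\subset[1,N]$ is \emph{$p$-random} if its indicators $\delta_j=1_{j\in S}$ are independent and their means $\theta_j$ satisfy $\theta_j(1-\theta_j)\geq p$.
\end{definition}

The means may vary with $j$. For example, one may start from any fixed support, such as a wavelet tree, and flip each indicator independently with probability $\tau$. The result is $\tau(1-\tau)$-random.

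\subsection{Examples}\label{sec:examples}

\subsubsection{Matrix units}
Suppose that $H=\prod_\ell O(N_\ell)$, and let $\V$ consist of the matrix units of the blocks. In cryo-EM this is the spherical harmonic basis. Every signed permutation of the rows of a block is a symmetry. Uniqueness up to sign therefore cannot hold in all bases.

\subsubsection{Ambiguities that are not symmetries}
In the previous example, let $h$ exchange the first two rows of one block. Let $u$ be a matrix unit in the first of these rows, and let $v$ be a matrix unit in another block. Replace $u,v$ by $(u\pm v)/\sqrt2$. Then $h$ is no longer a symmetry, since it sends the basis vector $hu$ to $u$. However, $h\in H_S$ whenever $S$ avoids the three basis vectors $hu$ and $(u\pm v)/\sqrt2$. If all $\theta_j$ equal $\theta$, this has probability $(1-\theta)^3$. A theorem for all bases must thus allow ambiguities that permute most, but not all, of the basis.

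\section{Retrieving the orthogonal matrices in an arbitrary basis}\label{sec:main}

\subsection{Recovery conditions}

\begin{theorem}\label{thm:all}
Let $\V$ be any orthonormal basis of $V$ and let $S$ be $p$-random. Suppose that, for some $0<\beta\leq1$,
\begin{equation}\label{eq:mult}
\beta pR_\ell\geq10N_\ell\qquad\text{for all }\ell .
\end{equation}
Then the following statements hold with probability at least $1-3Me^{-\beta pR_*/18}$.
\begin{enumerate}
\item[(1)] The set $H_S$ is finite. For generic $f\in\LL_S$, every $h\in H$ for which $hf$ is $|S|$-sparse belongs to $H_S$. Hence the $|S|$-sparse vectors with second moment $m_f^2$ are exactly the vectors $hf$ with $h\in H_S$.
\item[(2)] Every $h\in H_S$ satisfies $|\Mon(h)|>(1-\beta)N$.
\item[(3)] If $h\in H_S$ and $\gamma$ is a symmetry of $\V$ with $he_j=\gamma e_j$ for all $j\in\Mon(h)$, then $h=\gamma$.
\end{enumerate}
\end{theorem}

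\begin{theorem}\label{thm:unique}
Let $\V$ be a separating orthonormal basis, let $S$ be $p$-random, and suppose that $pR_\ell\geq10N_\ell$ for all $\ell$. With probability at least $1-3Me^{-pR_*/18}$, the second moment determines a generic $f\in\LL_S$, up to sign, among all $|S|$-sparse vectors.
\end{theorem}

The competing vectors in these theorems may have any support. Note also that~\eqref{eq:mult} implies $M\leq N$, which gives the probability bound quoted in the introduction.

\begin{remark}[Testing a basis]
Condition~\eqref{eq:sep} involves the second moments of $O(N^2)$ explicit vectors. Given the matrices $A_\ell(e_j)$ and the algebra $\B$, it can be decided with polynomially many arithmetic operations.
\end{remark}

\subsubsection{Strategy of the proof}
In~\cite{BE}, the orbit $Hf$ is replaced by its linear span, which is then placed in general position by moving the basis. We cannot move the basis. Instead we use~\eqref{eq:norms}: in any basis, an element of $\A$ has rank much larger than the number of parameters needed to describe it.

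The proof has three steps. First, we show that if a subspace $W$ has a spectral gap under $\hh$, then an ambiguity of a generic vector of $W$ is an ambiguity of all of $W$. Second, we show that a random coordinate subspace has such a gap in every orthonormal basis. These two steps give part~(1). Third, we reveal the support a few indices at a time. Each basis vector that $h$ fails to send into $\pm\V$ has a fixed chance of imposing a new equation on $h$, and $h$ has too few parameters to satisfy many of them. This gives parts~(2) and~(3).

\subsection{Subspaces with a spectral gap}

For a subspace $W\subset V$ with orthogonal projection $P$, define
\[
\lambda(W)=\min\{\|(I-P)XP\|_F^2:\ X\in\hh,\ \|X\|_F=1\},
\]
with $\lambda(W)=\infty$ if $\hh=0$. This is the smallest eigenvalue of an explicit symmetric matrix of size $\dim H$.

\begin{proposition}\label{prop:gap}
Suppose that $\lambda(W)>2\rho$, and let $W'$ be any subspace with $\dim W'\leq\dim W$. Then only finitely many $h\in H$ satisfy $hW=W'$. For generic $f\in W$, every $h\in H$ with $hf\in W'$ satisfies $hW=W'$.
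\end{proposition}

We first convert the spectral gap into a rank bound. Deducing dimension expansion from spectral expansion is an idea of Lubotzky and Zelmanov~\cite{LZ}. The extreme point argument is modeled on the rank bounds of Barvinok and Pataki~\cite{Barvinok,Pataki}.

\begin{lemma}\label{lem:rank}
Suppose that $\lambda(W)>2\rho$. Every linear subspace $\ZZ\subset\hh$ of dimension $d\geq1$ contains an element $X$ with $\rank((I-P)XP)>2d$.
\end{lemma}

\begin{proof}
Let $X$ be an extreme point of the unit ball of $\ZZ$ in the operator norm, so that $\|X\|=1$. Put $E_\ell=\ker(X_\ell^2+I)$ and $s_\ell=\dim E_\ell$. Since $X_\ell$ is skew-symmetric, it preserves $E_\ell$ and $E_\ell^\perp$. It is an isometry on the first space and has norm less than one on the second.

The conditions $Y_\ell E_\ell=0$ impose at most $\sum_\ell s_\ell N_\ell$ linear equations on $Y\in\ZZ$. If they had a non-zero solution $Y$, then each $Y_\ell$ would preserve $E_\ell^\perp$ by skew-symmetry. We would get $\|X\pm tY\|\leq1$ for small $t>0$, contradicting extremality. Therefore
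\[
d\leq\sum_\ell s_\ell N_\ell\leq\rho\sum_\ell s_\ell R_\ell\leq\rho\|X\|_F^2 .
\]
The operator $(I-P)XP$ has norm at most one, so
\[
\rank((I-P)XP)\geq\|(I-P)XP\|_F^2\geq\lambda(W)\,d/\rho>2d.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
We use the basic dimension theory of semi-algebraic sets~\cite{BCR}. Let $K=\dim W$, and partition $H$ into the semi-algebraic sets
\[
Z_k=\{h\in H:\dim(hW\cap W')=K-k\},\qquad0\leq k\leq K.
\]
Since $\dim W'\leq K$, we have $Z_0=\{h:hW=W'\}$. We claim that $\dim Z_k<d$, where $d=\max(k,1)$.

If not, $Z_k$ contains a smooth submanifold of dimension $d$. Choose a point $h_0$ on it, and let $\ZZ\subset\hh$ be the tangent space at $h_0$, translated on the left by $h_0^{-1}$. For $h\in Z_k$, the spaces $hW\cap W'$ and $h_0W\cap W'$ both lie in $W'$. Hence
\[
\dim(hW\cap h_0W)\geq2(K-k)-\dim W'\geq K-2k,
\]
which says that $(I-P)h_0^{-1}hP$ has rank at most $2k$. Given $X\in\ZZ$, take a curve $h(t)$ in the submanifold with $h(0)=h_0$ and $h'(0)=h_0X$. Since $(I-P)P=0$,
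\[
(I-P)XP=\lim_{t\to0}t^{-1}(I-P)h_0^{-1}h(t)P .
\]
The limit has rank at most $2k\leq2d$ for every $X\in\ZZ$. This contradicts Lemma~\ref{lem:rank} and proves the claim.

In particular, $Z_0$ is finite. For $k\geq1$, the set of pairs $(h,f)$ with $h\in Z_k$ and $f\in W\cap h^{-1}W'$ has dimension at most $(k-1)+(K-k)=K-1$. Its projection to $W$ therefore lies in a proper algebraic subset. Any $f$ outside these $K$ subsets has the required property.
\end{proof}

\subsection{The spectral gap of a random support}

\begin{proposition}\label{prop:random}
Let $\V$ be any orthonormal basis and let $S$ be $p$-random. Then $\lambda(\LL_S)\geq p/4$ with probability at least $1-Me^{-pR_*/18}$.
\end{proposition}

\begin{proof}
Assume that $\hh\neq0$, and let $\tau\leq1/2$ solve $\tau(1-\tau)=p$. Each $\theta_j$ lies in $[\tau,1-\tau]$, so the law of $\delta_j$ is a mixture of the Bernoulli laws with means $\tau$ and $1-\tau$. By conditioning on the mixture labels, we may assume that $\Var\delta_j=p$ for all $j$.

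Identify quadratic forms on $(\hh,\|\cdot\|_F)$ with symmetric operators. For $a\in\{0,1\}$, define
\[
Q_j^a(X)=\sum_{i<j,\ \delta_i\neq a}X_{ij}^2 .
\]
These forms depend only on $\delta_1,\dots,\delta_{j-1}$. Let $P$ be the projection onto $\LL_S$. The matrix of $X$ is skew-symmetric, so
\[
\|(I-P)XP\|_F^2=\sum_jQ_j^{\delta_j}(X),\qquad\sum_j(Q_j^0+Q_j^1)=\tfrac12I .
\]
The non-zero singular values of each $X_\ell$ come in equal pairs. By~\eqref{eq:norms},
\[
Q_j^a(X)\leq\|Xe_j\|^2\leq\|X\|^2\leq b\|X\|_F^2,\qquad b=\frac1{2R_*}.
\]
Now write
\[
\sum_jQ_j^{\delta_j}=\sum_j\bigl(\theta_jQ_j^1+(1-\theta_j)Q_j^0\bigr)-\sum_jY_j,
\qquad Y_j=(\theta_j-\delta_j)(Q_j^1-Q_j^0).
\]
The first sum on the right is at least $(p/2)I$, because $\theta_j$ and $1-\theta_j$ are at least $p$. The $Y_j$ are martingale differences with $\|Y_j\|\leq b$, and
\[
\sum_j\E[Y_j^2\mid\delta_1,\dots,\delta_{j-1}]
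\preceq2p\sum_j\bigl((Q_j^0)^2+(Q_j^1)^2\bigr)\preceq pb\,I .
\]
By the matrix Freedman inequality (A1), the largest eigenvalue of $\sum_jY_j$ exceeds $p/4$ with probability at most
\[
\dim\hh\cdot\exp\Bigl(-\frac{p^2/32}{pb+pb/12}\Bigr)\leq Me^{-3pR_*/52}\leq Me^{-pR_*/18}.\qedhere
\]
\end{proof}

\subsection{Maps between coordinate subspaces}

Call an $N\times N$ matrix $h$ \emph{compatible} with $S$ if $h_{ij}h_{ij'}=0$ for all $i$ whenever $\delta_j\neq\delta_{j'}$. Every $h\in H_S$ is compatible with $S$: if $h\LL_S=\LL_{S'}$, then orthogonality gives $h\LL_{S^c}=\LL_{(S')^c}$.

Call column $j$ of $h$ \emph{shared} if $h_{ij}h_{ij'}\neq0$ for some $i$ and some $j'\neq j$. For $h\in H$, the shared columns are exactly those outside $\Mon(h)$. Indeed, if column $j$ is not shared and $h_{ij}\neq0$, then row $i$ is a unit vector with one non-zero entry. Thus $h_{ij}=\pm1$ and $he_j=\pm e_i$. The converse is immediate.

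\begin{lemma}\label{lem:reveal}
Let $u\mapsto h(u)$ be a polynomial map $\C^D\to\C^{N\times N}$ of degree at most two, let $S$ be $p$-random, and let $t$ be an integer. The probability that some $h(u)$ is compatible with $S$ and has at least $t$ shared columns is at most $8^D(1-p/2)^t$.
\end{lemma}

\begin{proof}
Give an irreducible variety $Z\subset\C^D$ the weight $w(Z)=8^{\dim Z}\deg Z$. Fix $J\subset[1,N]$ and condition on the values $\delta_j$ for $j\in J$. Call $u\in Z$ a \emph{witness} if $h(u)$ is compatible with $S$ and has at least $t$ shared columns outside $J$. We prove by induction on $t$, for all $Z$, $J$ and conditioning values, that
\begin{equation}\label{eq:induct}
\Prob(\text{a witness exists}\mid\delta_j,\ j\in J)\leq w(Z)(1-p/2)^t.
\end{equation}
The lemma is the case $Z=\C^D$, $J=\emptyset$.

For $t\leq0$, the right side is at least one. Let $t\geq1$. If no $h(u)$ with $u\in Z$ has a shared column outside $J$, the left side is zero. Otherwise, we can fix indices $j\notin J$, $j'\neq j$ and $i$ such that $F=h_{ij}h_{ij'}$ does not vanish identically on $Z$. This choice depends only on $Z$ and $J$. Since $\deg F\leq4$, B\'ezout's inequality (A2) shows that the irreducible components $Z_a$ of $Z\cap\{F=0\}$ satisfy
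\[
\sum_aw(Z_a)\leq\tfrac48\,w(Z)=\tfrac12w(Z).
\]

Reveal $\delta_j$ and $\delta_{j'}$, and let $k\in\{1,2\}$ be the number of newly revealed indices. Let $q$ be the conditional probability that $\delta_j\neq\delta_{j'}$. If $k=1$, then $q\geq\min(\theta_j,1-\theta_j)\geq p$. If $k=2$, then
\[
q=\Var\delta_j+\Var\delta_{j'}+(\theta_j-\theta_{j'})^2\geq2p.
\]
A witness has at least $t-k$ shared columns outside $J\cup\{j,j'\}$. When $\delta_j\neq\delta_{j'}$, compatibility also forces it to lie in some $Z_a$. Apply the induction hypothesis to the $Z_a$ in that case, and to $Z$ otherwise. The left side of~\eqref{eq:induct} is then at most
\[
\bigl(1-q+\tfrac q2\bigr)w(Z)(1-p/2)^{t-k}\leq(1-kp/2)\,w(Z)(1-p/2)^{t-k}.
\]
Since $1-kp/2\leq(1-p/2)^k$, this proves~\eqref{eq:induct}.
\end{proof}

\begin{proposition}\label{prop:mon}
Let $S$ be $p$-random and assume~\eqref{eq:mult}. With probability at least $1-2Le^{-\beta pR_*/12}$, every $h\in H_S$ other than $I$ satisfies
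\begin{equation}\label{eq:mon}
N-|\Mon(h)|<\beta\rank(h-I).
\end{equation}
\end{proposition}

\begin{proof}
Fix a non-zero tuple $s=(s_\ell)$ of non-negative integers. Every $h\in H$ with $\rank(h_\ell-I)=s_\ell$ for all $\ell$ has the form
\[
h_\ell=I+U_\ell W_\ell^T,\qquad U_\ell,W_\ell\in\R^{N_\ell\times s_\ell}.
\]
This is a polynomial family of degree two in $D=2\sum_\ell s_\ell N_\ell$ variables. Apply Lemma~\ref{lem:reveal} with $t=\lceil\beta\sum_\ell s_\ell R_\ell\rceil$. The probability that some $h\in H_S$ with these ranks violates~\eqref{eq:mon} is at most
\[
\prod_\ell\bigl(64^{N_\ell}e^{-\beta pR_\ell/2}\bigr)^{s_\ell}\leq\prod_\ell z^{s_\ell},
\qquad z=e^{-\beta pR_*/12}.
\]
Here we used~\eqref{eq:mult} and $(\log64)/10<5/12$. The sum over $s\neq0$ is at most $(1-z)^{-L}-1$, which is at most $2Lz$ when $Lz\leq1/2$. When $Lz>1/2$, there is nothing to prove.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:all} and~\ref{thm:unique}}

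\begin{proof}[Proof of Theorem~\ref{thm:all}]
Since $L\leq M$, the conclusions of Propositions~\ref{prop:random} and~\ref{prop:mon} hold together with the stated probability. By~\eqref{eq:mult},
\[
\lambda(\LL_S)\geq p/4>p/5\geq2\rho .
\]
Apply Proposition~\ref{prop:gap} to $W=\LL_S$ and to each of the finitely many $W'=\LL_{S'}$ with $|S'|=|S|$. Together with Lemma~\ref{lem:H}, this proves~(1). Part~(2) is trivial for $h=I$, and otherwise follows from~\eqref{eq:mon}.

For~(3), put $h'=\gamma^{-1}h$. As $\gamma$ is a signed permutation matrix, we have $h'\in H_S$ and $\Mon(h')=\Mon(h)$. Moreover, $h'$ fixes $e_j$ for every $j\in\Mon(h')$, so
\[
\rank(h'-I)\leq N-|\Mon(h')|.
\]
This contradicts~\eqref{eq:mon} unless $h'=I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
Apply Theorem~\ref{thm:all} with $\beta=1$, and let $h\in H_S$. If $he_j=\pm e_i$, then $m^2_{e_i}=m^2_{e_j}$, so $i=j$. Thus $he_j=\epsilon_je_j$ with $\epsilon_j=\pm1$ for all $j\in\Mon(h)$. If two of these signs differed, we would have $h(e_i+e_j)=\pm(e_i-e_j)$, contrary to~\eqref{eq:sep}. Hence $h$ agrees on $\Mon(h)$ with one of the symmetries $\pm I$. Part~(3) gives $H_S=\{\pm I\}$, and part~(1) completes the proof.
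\end{proof}

\section{Application to cryo-EM}\label{sec:cryo}

\subsection{Mathematical model}

We use the model of~\cite[Section~4]{BE}. The Fourier transform of the structure is sampled on $R$ concentric shells, and on each shell it is a combination of spherical harmonics of degrees $\ell=0,\dots,L$, where $L\geq1$. In a real harmonic basis, the coefficients of even degree are real and those of odd degree are imaginary. Dividing the latter by $\sqrt{-1}$ identifies the space of structures with
\[
V=\bigoplus_{\ell=0}^L\R^{(2\ell+1)\times R},\qquad N=R(L+1)^2,\qquad H=\prod_{\ell=0}^LO(2\ell+1).
\]
The second moment of the projections~\eqref{eq:cryo} and the Gram matrices $B_\ell=A_\ell(f)^TA_\ell(f)$ are linear functions of one another; see~\cite{Kam} and~\cite[Section~4.2]{BE}. The results of Section~\ref{sec:main} therefore apply to~\eqref{eq:cryo}.

\subsection{Recovery of sparse structures}

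\begin{theorem}\label{thm:cryo}
Let $K_0=20(2L+1)(L+1)^2$, and suppose that $K_0\leq K\leq N-K_0$, which requires $R\geq40(2L+1)$. Put $p=\frac KN(1-\frac KN)$, and let $\V$ be any orthonormal basis of $V$. For all but a fraction $Ce^{-pR/20}\leq Ce^{-L}$ of the supports $S$ of size $K$, the following holds for generic $f\in\LL_S$.
\begin{enumerate}
\item[(1)] The $K$-sparse structures with the same second moment as $f$ form the finite set $\{hf:h\in H_S\}$.
\item[(2)] If $\V$ is separating, this set is $\{f,-f\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let each index belong to $S$ independently with probability $K/N$, and put $u=pR$. Then
\[
u=\frac{K(N-K)}{N(L+1)^2}\geq\frac{\min(K,N-K)}{2(L+1)^2}\geq10(2L+1).
\]
The conclusions of Theorem~\ref{thm:all} with $\beta=1$, and with them that of Theorem~\ref{thm:unique}, thus fail with probability at most $3Me^{-u/18}$.

Conditioned on $|S|=K$, the support is uniform. The value $K$ is a mode of $|S|$. By Chebyshev's inequality, $|S|$ lies within $2\sqrt{pN}$ of $K$ with probability at least $3/4$. This range contains at most $5\sqrt{pN}$ integers, so $\Prob(|S|=K)\geq1/(7\sqrt{pN})$. Both $M$ and $pN=u(L+1)^2$ are at most $u^3$. The fraction of bad supports is therefore at most $21u^{9/2}e^{-u/18}\leq Ce^{-u/20}$.
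\end{proof}

\begin{corollary}
Let $f$ be as in Theorem~\ref{thm:cryo}(2). If $\sigma\geq1$ and $n/\sigma^4\to\infty$, then $f$ can be estimated consistently, up to sign, from the images~\eqref{eq:cryo}. The estimator uses $\V$ and $K$, but not $S$.
\end{corollary}

\begin{proof}
The debiased empirical second moment gives estimates of the $B_\ell$ with mean squared error $O(\sigma^4/n)$, where the constant depends on $f$, $L$ and $R$. Let $\hat f$ be a $K$-sparse least squares fit to these estimates. Its Gram matrices converge in probability to those of $f$. The Gram map is continuous and proper, and the $K$-sparse vectors form a closed set. Hence the distance from $\hat f$ to $\{f,-f\}$ tends to zero in probability.
\end{proof}

\begin{remark}[Near-optimality]
For $R\geq2L+1$, the possible tuples $(B_\ell)$ form a set of dimension $N-\dim H$, where $\dim H=L(L+1)(4L+5)/6$. If $N-K<\dim H$, then the second moment has infinite generic fibers on every $K$-dimensional subspace. Every basis therefore needs about $2L^3/3$ zero coefficients, while Theorem~\ref{thm:cryo} asks for about $40L^3$.
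\end{remark}

\subsection{Wavelet bases on the shells}

The row vector $A_0(f)\in\R^R$ lists the averages of $f$ over the shells, and the second moment determines it up to sign. This gives a simple sufficient condition:
\begin{equation}\label{eq:avg}
\text{if the vectors }A_0(e_j)\text{ are non-zero and distinct up to sign, then }\V\text{ is separating.}
\end{equation}

To illustrate it, let $U$ be the space of real functions of degree at most $L$ on the sphere, with the normalized measure, and let $q=(L+1)^2$. Then $V=U\otimes\R^R$. Let $k_\omega\in U$ be the band-limited point mass at $\omega$, defined by $\langle k_\omega,\phi\rangle=\phi(\omega)$. Given nodes $\omega_1,\dots,\omega_q$, Gram--Schmidt orthonormalization of the $k_{\omega_s}$ gives a pixel basis $a_1,\dots,a_q$ of $U$. A structure becomes an $(L+1)\times(L+1)\times R$ array of voxel values. Any orthonormal basis $t_1,\dots,t_N$ of $\R^{q\times R}$, such as a three-dimensional Haar or Daubechies basis, then defines an orthonormal basis of $V$.

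For given nodes, one checks~\eqref{eq:avg} directly. The next statement shows that the check almost always succeeds.

\begin{proposition}
For every orthonormal basis $t_1,\dots,t_N$ and almost every choice of nodes, the resulting basis of $V$ is well defined and separating.
\end{proposition}

\begin{proof}
Draw the nodes independently and uniformly. A non-zero element of $U$ vanishes only on a null set. Thus, almost surely, evaluation at a new node lies outside the span of any given collection of fewer than $q$ functionals. In particular, the $k_{\omega_s}$ form a basis.

Put $w_s=\langle1,a_s\rangle$, so that $A_0(e_j)=w^Tt_j$. Each of the arrays $t_j$ and $t_i\pm t_j$, $i\neq j$, has a non-zero column. By~\eqref{eq:avg}, it suffices to show that $\langle x,w\rangle\neq0$ almost surely for each fixed non-zero $x\in\R^q$.

Fix $2\leq s\leq q-1$ and condition on the first $s-1$ nodes. Let $\Pi$ be the projection onto the functions that vanish at these nodes, and let $\{b_i\}$ be an orthonormal basis of its range. Then
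\[
w_s=\frac{\phi(\omega_s)}{\sqrt{\psi(\omega_s)}},\qquad\phi=\Pi1,\quad\psi=\sum_ib_i^2 .
\]
Almost surely, the integral is independent of the $s-1$ evaluations, so $\phi\neq0$. Likewise, the two first derivatives at $\omega_1$ and the $s-1$ evaluations are almost surely independent, since $s+1\leq q$. The gradients of the $b_i$ at $\omega_1$ then span the tangent plane. Hence the Hessian of $\psi$ at $\omega_1$ has rank two, whereas that of $\phi^2$ has rank at most one. It follows that the analytic function $\phi^2-\alpha^2\psi$ is non-zero for every $\alpha\in\R$. The conditional law of $w_s$ therefore has no atoms.

Now let $s$ be the last index with $x_s\neq0$. The case $2\leq s<q$ follows from the previous paragraph, and the case $s=1$ from $w_1=q^{-1/2}$. If $s=q$, then $\langle x,w\rangle=0$ and $\|w\|=1$ give
\[
\Bigl(\sum_{r<q}x_rw_r\Bigr)^2=x_q^2\Bigl(1-\sum_{r<q}w_r^2\Bigr).
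\]
This is a quadratic equation in $w_{q-1}$ with leading coefficient $x_{q-1}^2+x_q^2>0$, so it holds with probability zero.
\end{proof}

\subsection{Mixtures of structures}

Suppose that each image comes from one of $m$ structures $f_1,\dots,f_m$, chosen with probabilities $\pi_1,\dots,\pi_m>0$. The second moment then gives the matrices $\sum_k\pi_kA_\ell(f_k)^TA_\ell(f_k)$.

\begin{corollary}
Let $\V$ be separating, let $S_1,\dots,S_m$ be independent $p$-random supports, and suppose that $pR\geq10m(2L+1)$. With probability at least $1-3m^2Me^{-pR/18}$, the following holds for generic $(f_1,\dots,f_m)\in\prod_k\LL_{S_k}$. The second moment determines the vectors $\sqrt{\pi_k}f_k$, up to order and signs, among all $m$-tuples with at most $\sum_k|S_k|$ non-zero coefficients in total.
\end{corollary}

\begin{proof}
Stack the matrices $\sqrt{\pi_k}A_\ell(f_k)$ vertically. The data are the Gram matrices of the stacks, that is, the second moment for the group $\prod_\ell O(m(2\ell+1))$ acting on $V^m$. Apply Theorem~\ref{thm:all}, with $\beta=1$, to the union of $m$ copies of $\V$.

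Let $h\in H_S$. By~\eqref{eq:sep}, a copy of $e_j$ indexed by $\Mon(h)$ is sent, up to sign, to a copy of $e_j$. The map $h$ preserves the tuples $(A_\ell(x)^TA_\ell(y))_\ell$. Again by~\eqref{eq:sep}, this tuple is non-zero for two basis vectors $x,y$ exactly when they belong to the same copy of $V$. Hence, on $\Mon(h)$, vectors of one copy go to one copy with a common sign, and different copies go to different copies. So $h$ agrees there with a signed permutation of the copies, and by part~(3) it equals that permutation.
\end{proof}

\section{Stability}\label{sec:stable}

We return to a general representation. As in~\cite{ABDE}, we measure the discrepancy between two second moments by
\[
d_H(f,f')=\min_{h\in H}\|f'-hf\|.
\]

\subsection{A local bound for every basis}

For phase retrieval with a support constraint, poor conditioning arises from small angles between the constraint and the set of signals that fit the data~\cite{BEGM}. In our regime these angles are bounded below, uniformly in the basis.

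\begin{theorem}\label{thm:local}
There is an absolute constant $C_0$ with the following property. Suppose that $p^2R_\ell\geq C_0N_\ell\log^3(2N)$ for all $\ell$. Let $\V$ be any orthonormal basis, let $S$ be $p$-random, and let $f$ be a standard Gaussian vector in $\LL_S$. With probability at least $1-1/N$, there is $\eta>0$ such that every $|S|$-sparse $f'$ with $d_H(f,f')\leq\eta$ satisfies
\[
\min_{h\in H_S}\|f'-hf\|\leq\frac5{\sqrt p}\,d_H(f,f').
\]
If $\V$ is separating, then $H_S=\{\pm I\}$ on this event.
\end{theorem}

The radius $\eta$ depends on $f$ and $\V$, and we do not estimate it.

\begin{proof}
For large $C_0$, condition~\eqref{eq:mult} holds with $\beta=1$. Fix a support satisfying the conclusions of Propositions~\ref{prop:random} and~\ref{prop:mon}. Let $P$ be the projection onto $\LL_S$, and write $f=P\xi$ with $\xi$ standard Gaussian in $V$.

\emph{Step 1: an entropy estimate.}
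Let $\mathcal K$ be the Frobenius unit ball of $\hh$, and let $\mathcal N(u)$ be its covering number at radius $u$ in the operator norm. Every element of $\mathcal K$ has operator norm at most $r=R_*^{-1/2}\leq\sqrt\rho$. Comparing volumes gives $\log\mathcal N(u)\leq M\log(3r/u)$ for $u\leq r$.

A standard Gaussian element of $\A$ has blocks $\Gamma_\ell/\sqrt{R_\ell}$, where $\Gamma_\ell$ is a standard Gaussian $N_\ell\times N_\ell$ matrix. Since $\E\|\Gamma_\ell\|\leq2\sqrt{N_\ell}$, Gaussian concentration bounds its expected operator norm by $C\sqrt{\rho\log(2N)}$. By Jensen's inequality, the same bound holds for a standard Gaussian element of the subspace $\hh$. The dual Sudakov inequality (A3) now gives $u\sqrt{\log\mathcal N(u)}\leq C\sqrt{\rho\log(2N)}$. Use the volume bound below $r/\sqrt M$ and this bound above it. We obtain
\[
\int_0^r\sqrt{\log\mathcal N(u)}\,du\leq C\sqrt\rho\,\log^{3/2}(2N)\leq Cp/\sqrt{C_0}.
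\]

\emph{Step 2: the angle.}
The maps $X\mapsto XP$ and $X\mapsto(I-P)XP$ increase neither the operator norm nor the Frobenius norm. Apply (A4), with $t=p/16$, to the image of $\mathcal K$ under each of them. If $C_0$ is large, then with probability at least $1-4e^{-cp^2R_*}$ both suprema in (A4) are at most $p/8$. Since $\lambda(\LL_S)\geq p/4$, we get
\[
\|(I-P)Xf\|^2\geq\tfrac p8\|X\|_F^2,\qquad\|Xf\|^2\leq2\|X\|_F^2\qquad\text{for all }X\in\hh .
\]
Thus $X\mapsto Xf$ is injective, and the angle between any non-zero vectors of $\hh f$ and $\LL_S$ has sine at least $\sqrt p/4$. Hence
\begin{equation}\label{eq:angle}
\|v-Xf\|\geq\tfrac{\sqrt p}4\max(\|v\|,\|Xf\|)\qquad\text{for all }v\in\LL_S,\ X\in\hh .
\end{equation}
The total failure probability is at most $3Me^{-pR_*/18}+4e^{-cp^2R_*}$, which is at most $1/N$ for large $C_0$. Almost surely, $f$ is also generic in the sense of Proposition~\ref{prop:gap}, for every $W'=\LL_{S'}$ with $|S'|=|S|$.

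\emph{Step 3: the conclusion.}
Suppose that no $\eta$ works. Then there are $|S|$-sparse vectors $f_k$ violating the inequality, with $d_k=d_H(f,f_k)=\|f_k-h_kf\|\to0$. Passing to a subsequence, assume that all $f_k$ lie in one $\LL_{S'}$ with $|S'|=|S|$, and that $h_k\to h$. Then $hf\in\LL_{S'}$, so $h\LL_S=\LL_{S'}$.

Put $v_k=h^{-1}f_k-f\in\LL_S$, and write $h^{-1}h_k=\exp X_k$ with $X_k\to0$ in $\hh$. Then
\[
d_k=\|v_k-X_kf\|+O(\|X_k\|^2).
\]
By injectivity, the error term is $o(\|X_kf\|)$. So~\eqref{eq:angle} gives $d_k\geq(1-o(1))\frac{\sqrt p}4\|v_k\|$. This contradicts $\|v_k\|>5d_k/\sqrt p$.
\end{proof}

\subsection{A global bound for compressible signals}

Coefficients of molecular structures are often small without being zero. We model this by
\begin{equation}\label{eq:gsm}
f=\sum_ja_j\xi_je_j,
\end{equation}
where the $\xi_j$ are standard Gaussian, the $a_j\in[0,1]$ are identically distributed with variance $v>0$, and all are independent. Gaussian scale mixtures are a standard model for wavelet coefficients~\cite{WS}. We minimize the $\ell_1$ norm of the coefficients over an estimated orbit, following the use of contrast functions in independent component analysis~\cite{Comon}. Define
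\[
\Delta(h)=\frac1N\sum_j\dist(he_j,\pm\V)^2,\qquad
\kappa=\min_{i\neq j}\min\Bigl\{d_H(e_i,e_j),\ \tfrac12d_H(e_i+e_j,e_i-e_j)\Bigr\}.
\]
Then $\Delta(h)=0$ exactly when $h$ is a symmetry, and $\kappa>0$ exactly when $\V$ is separating.

\begin{theorem}\label{thm:global}
Let $N\geq2$ and $M\leq N$, and put $\zeta=\sqrt{(M/N)\log(eN/M)}$. Let $\V$ be any orthonormal basis, and draw $f$ from~\eqref{eq:gsm}. With probability at least $1-Ce^{-M}$, the following holds for every $\eta\in[0,1]$, every $\tilde f$ with $d_H(f,\tilde f)\leq\eta\sqrt N$, and every minimizer $\hat f$ of $\|\cdot\|_1$ on $H\tilde f$.
\begin{enumerate}
\item[(1)] There is $h\in H$ with $\|\hat f-hf\|\leq\eta\sqrt N$ and $\Delta(h)\leq C(\eta+\zeta)/v$.
\item[(2)] If $\V$ is separating, then $\displaystyle\frac1N\min_\pm\|\hat f\pm f\|^2\leq\frac{C(\eta+\zeta)}{v\kappa^2}$.
\end{enumerate}
\end{theorem}

In cryo-EM, $M/N\leq(2L+1)/R$. Part~(2) is informative only when $\eta$ and $\zeta$ are small compared with $v\kappa^2$, and $\kappa$ may be small for localized bases.

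\begin{proof}
\emph{Step 1: expectation.}
Fix $h\in H$ and a row index $i$. Put $y=(\sum_jh_{ij}^2a_j^2)^{1/2}$ and $z=\sum_jh_{ij}^2a_j$. Then $0\leq z\leq y\leq1$, so
\[
\E y-\E a_1=\E(y-z)\geq\tfrac12\E(y^2-z^2)=\tfrac v2\Bigl(1-\sum_jh_{ij}^4\Bigr).
\]
We have $\E|\langle hf,e_i\rangle|=\sqrt{2/\pi}\,\E y$ and
\[
\dist(he_j,\pm\V)^2=2\bigl(1-\max_i|h_{ij}|\bigr)\leq2\Bigl(1-\sum_ih_{ij}^4\Bigr).
\]
Summing gives
\begin{equation}\label{eq:drift}
\E\|hf\|_1-\E\|f\|_1\geq\tfrac v6N\Delta(h).
\end{equation}

\emph{Step 2: uniform deviations.}
Given $a=(a_j)$, the quantity $\|hf\|_1$ is a $\sqrt N$-Lipschitz function of $\xi=(\xi_j)$. Its conditional mean is a convex $\sqrt N$-Lipschitz function of $a$. Similarly, $\|(h\pm I)f\|$ is $2$-Lipschitz in $\xi$, with conditional mean at most $\|h\pm I\|_F$. By (A5), for each fixed $h$ the inequalities
\begin{equation}\label{eq:uniform}
\bigl|\|hf\|_1-\E\|hf\|_1\bigr|\leq C_1\zeta N,\qquad
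\|(h\pm I)f\|\leq\|h\pm I\|_F+C_1\zeta\sqrt N
\end{equation}
fail with probability at most $C\exp(-cC_1^2M\log(eN/M))$.

The group $H$ lies in the operator norm unit ball of $\A$. It therefore has an $(M/N)$-net of size at most $(3N/M)^M$. For large $C_1$, with probability at least $1-Ce^{-M}$, the bounds~\eqref{eq:uniform} hold on the net and $\|f\|\leq3\sqrt N$. Moving $h$ by $M/N\leq\zeta$ in operator norm changes the terms of the first inequality by at most $3\zeta N$ each, and those of the second by at most $3\zeta\sqrt N$ each. After increasing $C_1$, the bounds hold for all $h\in H$.

\emph{Step 3: the minimizer.}
Replacing $\tilde f$ by another point of its orbit, assume that $\|\tilde f-f\|\leq\eta\sqrt N$. Write $\hat f=h\tilde f$. Then $\|\hat f-hf\|\leq\eta\sqrt N$, and
\[
\|hf\|_1\leq\|\hat f\|_1+\eta N\leq\|\tilde f\|_1+\eta N\leq\|f\|_1+2\eta N.
\]
Together with~\eqref{eq:drift} and~\eqref{eq:uniform}, this proves~(1).

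For~(2), consider the indices $j$ with $\dist(he_j,\pm\V)<\kappa$. By the definition of $\kappa$, the nearest point to $he_j$ in $\pm\V$ is $\epsilon e_j$, with one sign $\epsilon$ for all these indices. For every other index,
\[
\|he_j-\epsilon e_j\|^2\leq4\leq4\dist(he_j,\pm\V)^2/\kappa^2.
\]
Since $\kappa\leq\sqrt2$, we get $\|h-\epsilon I\|_F^2\leq4N\Delta(h)/\kappa^2$. By~\eqref{eq:uniform},
\[
\|\hat f-\epsilon f\|\leq\sqrt N\bigl(\eta+2\sqrt{\Delta(h)}/\kappa+C_1\zeta\bigr).
\]
Squaring, and using~(1) with $\eta,\zeta,v\leq1$, proves~(2).
\end{proof}

\section{Discussion and future work}\label{sec:discussion}

For random supports and large multiplicities, we have replaced the genericity of the basis by a condition on pairs of basis vectors, and we have described the ambiguities that remain when it fails. Several questions are left open.

\paragraph{Very sparse signals.}
Theorem~\ref{thm:cryo} needs $K$ to be at least of order $L^3$, because the randomness of the support must outweigh the parameters of $H$. We do not know whether separation suffices on most supports for $3\leq K<K_0$.

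\paragraph{Fewer shells.}
We have not optimized the constant in~\eqref{eq:mult}. It would be interesting to reach the range $R\geq2L+1$ of~\cite{BE}. Our arguments give nothing for multiplicity one, and hence nothing for crystallographic phase retrieval.

\paragraph{Frames and Cartesian wavelets.}
Orthonormality is used in both Propositions~\ref{prop:random} and~\ref{prop:mon}. Wavelets on a Cartesian grid, as used in~\cite{BKKMS}, do not in general project to an orthonormal basis of $V$, so our main theorems do not cover them. Proposition~\ref{prop:gap} does apply to any finite union of subspaces of equal dimension, and it reduces the first step of that problem to an eigenvalue computation.

\paragraph{Algorithms.}
The test~\eqref{eq:sep} is efficient, but the estimators of Sections~\ref{sec:cryo} and~\ref{sec:stable} solve non-convex problems. We make no claim about their running time.

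\appendix
\section{Background results}

\paragraph{(A1) Matrix Freedman inequality \cite[Theorem~1.2]{Tropp}.}
Let $(Y_j)$ be a finite martingale difference sequence of symmetric $d\times d$ matrices. Suppose that, almost surely, $\|Y_j\|\leq b$ and the sum of the conditional expectations of the $Y_j^2$ has norm at most $s$. Then, for $t>0$,
\[
\Prob\Bigl(\lambda_{\max}\Bigl(\sum_jY_j\Bigr)\geq t\Bigr)\leq d\exp\Bigl(-\frac{t^2/2}{s+bt/3}\Bigr).
\]

\paragraph{(A2) B\'ezout's inequality \cite{Heintz}.}
Let $Z\subset\C^D$ be an irreducible variety, and let $F$ be a polynomial of degree at most $k$ that does not vanish identically on $Z$. The irreducible components of $Z\cap\{F=0\}$, if any, have dimension $\dim Z-1$, and their degrees sum to at most $k\deg Z$.

\paragraph{(A3) Dual Sudakov inequality \cite[Section~3.3]{LT}.}
Let $\|\cdot\|$ be any norm on a Euclidean space, and let $\xi$ be a standard Gaussian vector in that space. The covering numbers of the Euclidean unit ball in this norm satisfy $u\sqrt{\log\mathcal N(u)}\leq C\,\E\|\xi\|$ for all $u>0$.

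\paragraph{(A4) Suprema of chaos processes \cite[Theorem~3.1 and (2.1)]{KMR}.}
Let $\mathcal M$ be a set of matrices with Frobenius norm at most one and operator norm at most $r$. Suppose that its operator norm covering numbers satisfy $\int_0^r\sqrt{\log\mathcal N(u)}\,du\leq\gamma\leq1$. For a standard Gaussian vector $\xi$ and $0<t\leq1$,
\[
\Prob\Bigl(\sup_{A\in\mathcal M}\bigl|\|A\xi\|^2-\|A\|_F^2\bigr|\geq C(\gamma+r)+t\Bigr)\leq2e^{-ct^2/r^2}.
\]

\paragraph{(A5) Concentration \cite{Ledoux}.}
Let $F$ be a $\Lambda$-Lipschitz function of a standard Gaussian vector, or a convex $\Lambda$-Lipschitz function of independent variables in $[0,1]$. Then $\Prob(|F-\E F|>t)\leq Ce^{-ct^2/\Lambda^2}$ for all $t>0$.

\end{document}
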